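# The Minimax Exponent for a Three-Group Effect Ratio with an Unknown Transformation and Interval-Censored Failure Time Data

Claude

*Autonomous unpublished manuscript*

## Abstract

Partially linear transformation models for interval-censored data leave the baseline hazard and the nuisance effect unspecified, but require the transformation to be chosen in advance. This work determines the cost of dropping that requirement when three groups are compared. The target is the ratio of the two group effects. We assume that the log cumulative baseline is bi-Lipschitz, that the covariate-averaged link has a positive derivative and Hölder smoothness $s\in[1,2]$, and that the three distribution functions have overlapping ranges during follow-up. Visits are recorded, separated, independent of the subject and spread over the follow-up window. With known assignment probabilities, the minimax rate is $n^{-a(s)+o(1)}$, where

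$$a(s)=\min\Big\{\frac{2s-1}{3},\ \frac{2s}{2s+3},\ \frac12\Big\}.$$

The root-$n$ rate is attained for $s>3/2$ and is impossible for $s<3/2$, although uncensored data give it for every $s\ge1$. The upper bound extends to unknown assignment probabilities under a product-rate condition on two auxiliary fits. For $1<s\le3/2$, the estimator represents the ratio as a rotation number and amplifies it by repeated bias-corrected composition.

## 1 Introduction

Deep neural networks estimate functions of many variables at rates governed by their compositional structure (Schmidt-Hieber, 2020). In survival analysis, this has led to partially linear models in which a network absorbs the nuisance covariates and a few coefficients carry the interpretation. Zhong et al. (2022) developed this approach for right-censored data under proportional hazards.

With interval censoring, a subject's status is seen only at visits. Huang (1996) and Zeng et al. (2016) showed that regression coefficients remain root-$n$ estimable when the link is specified. Du et al. (2024) added a network to the interval-censored Cox model. Yuan et al. (2025), the starting point of this paper, allowed a general prespecified transformation $G$.

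The choice of $G$ matters even for relative effects. In Table 3 of Yuan et al. (2025), the ratio of the APOE$\epsilon$4 coefficient to the gender coefficient is 0.99 under proportional hazards and 1.74 under the selected transformation. Both covariates are discrete. How well can such a ratio be estimated without choosing $G$?

Root-$n$ methods for an unknown link rely on a continuous regressor (Han, 1987; Sherman, 1993; Abrevaya, 1999) or on a known time scale (Groeneboom and Hendrickx, 2018). With discrete regressors, semiparametric binary response models may be only partially identified (Khan et al., 2023). Whole response curves carry more information. Levine (1970) used groups of transition maps to study when curves can be made parallel, and Abbring and Ridder (2015) identified duration models through tail conditions. To our knowledge, the optimal rate under interval censoring was not known.

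The present study finds the minimax exponent $a(s)$ for three groups, the smallest design in which a ratio is defined. We assume a bi-Lipschitz log baseline, a link of smoothness $s\in[1,2]$, overlapping curves, recorded independent visits and known assignment probabilities. Section 3 gives the precise conditions. With $s_*=(1+\sqrt{13})/4\approx1.151$, there are three regimes.

| Smoothness of the link | Minimax rate |
|---|---|
| $1\le s\le s_*$ | $n^{-(2s-1)/3+o(1)}$ |
| $s_*\le s\le 3/2$ | $n^{-2s/(2s+3)+o(1)}$ |
| $3/2<s\le2$ | $n^{-1/2}$ |

The two slow regimes have different causes. In the middle regime, the baseline can linger on particular parts of a small oscillation of the link. In the first, interval censoring hides the phase of an oscillation, while the relative phases at distant times affect the ratio.

Several tools come from earlier work. The use of commuting transition maps goes back to Levine (1970), and rotation numbers are classical (Herman, 1979). Alternating smoothing with composition is inspired by Moser (1966). The Taylor correction with independent subsamples is that of Koltchinskii and Li (2023), in the tradition of Bickel and Ritov (1988) and Robins et al. (2008). One lower bound uses a comparison with an erasure channel; see Polyanskiy and Wu (2017) for that idea.

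## 2 Methods

### 2.1 Model, Data Structure and Target

Let $X\in\{0,1,2\}$ be the group and $W$ a vector of nuisance covariates. The failure time $T$ has cumulative hazard

$$\Lambda(t\mid X=z,W)=G\big[\Lambda(t)\exp\{\beta_z+\phi(W)\}\big],\tag{1}$$

where $G$, $\Lambda$ and $\phi$ are all unknown. Order the groups so that $\beta_0\le\beta_1\le\beta_2$, and suppose $\beta_0<\beta_2$. Because $G$ is unknown, we may normalize

$$\beta_0=0,\qquad\beta_1=\gamma\in[0,1],\qquad\beta_2=1.$$

The target is the ratio $\gamma$.

Rescale the follow-up window to $[0,1]$ and put $H=\log\Lambda$. Write $\mu_z(t,w)=P(T\le t\mid X=z,W=w)$ and $\lambda_z(w)=P(X=z\mid W=w)$. Averaging (1) over $W$ gives

$$F_z(t):=E\mu_z(t,W)=F\{H(t)+\beta_z\},\qquad F(u)=1-E\exp\{-G(e^{u+\phi(W)})\}.\tag{2}$$

We call $F$ the link and write $\mathbf F=(F_0,F_1,F_2)$. For each of $n$ independent subjects we observe $X$, $W$, the visit times $U_j$ and the indicators $1\{T\le U_j\}$.

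### 2.2 The Ratio as a Rotation Number

The transition map $F_z\circ F_0^{-1}=F\{F^{-1}(\cdot)+\beta_z\}$ does not involve $H$. Identifying each point with its image under $F_2\circ F_0^{-1}$ produces a circle, on which $F_1\circ F_0^{-1}$ acts. In a suitable coordinate this action is

$$g=\Upsilon\{\Upsilon^{-1}(\cdot)+\gamma\},\qquad\Upsilon(u+1)=\Upsilon(u)+1,\tag{3}$$

where $\Upsilon$ is as smooth as $F$. The iterates $g^m$ therefore have smoothness bounds that do not depend on $m$, and

$$|g^m(x)-x-m\gamma|\le1.\tag{4}$$

### 2.3 Parameter Estimation

Choose one visit $U$ at random for each subject, and let $\Delta=1\{T\le U\}$. Given auxiliary fits $\hat\mu_z$ and $\hat\lambda_z$, form the augmented outcomes of Robins et al. (1994),

$$Y_z=\hat\mu_z(U,W)+\frac{1\{X=z\}}{\hat\lambda_z(W)}\{\Delta-\hat\mu_z(U,W)\}.\tag{5}$$

By (4), a crude estimate of $g^m$ for large $m$ gives an accurate estimate of $\gamma$. For $1<s\le3/2$, we first estimate $g$ from (5), with a different time bandwidth for each frequency band. We then estimate $g^L,g^{L^2},\ldots$ for a large constant $L$. Each stage smooths the previous estimate, composes it with itself $L$ times and removes the bias that composition creates. Details are in Section S.1. For $s=1$ and $s>3/2$, minimum distance estimators suffice, and they are given in the proof of Theorem 2.

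## 3 Asymptotic Properties

Fix $s\in[1,2]$ and a sufficiently large constant $M$. We use the following conditions.

**(C1)** $H$ is Lipschitz, $M^{-1}\le H'\le M$ almost everywhere, and $H(1)-H(0)\ge1+M^{-1}$.

**(C2)** On $[H(0),H(1)+1]$, $F$ is Lipschitz and $M^{-1}\le F'\le M$ almost everywhere. If $s>1$, then also $|F'(u)-F'(v)|\le M|u-v|^{s-1}$.

**(C3)** The visits are independent of $(T,X,W)$. Each subject has between 1 and $M$ visits, all in $[0,1]$ and at least $M^{-1}$ apart. The expected number of visits per unit time lies between $M^{-1}$ and $M$ throughout $[0,1]$.

**(C4)** The fits $\hat\mu_z\in[0,1]$ and $\hat\lambda_z\ge M^{-1}$ are fixed functions, obtained for example from an independent sample, and

$$\|\hat\lambda_z-\lambda_z\|_{L_2(W)}\ \sup_t\|\hat\mu_z(t,\cdot)-\mu_z(t,\cdot)\|_{L_2(W)}\le Mn^{-a(s)}.$$

Condition (C1) does not require a continuous baseline hazard. Its last part makes the ranges of the three curves overlap. Condition (C2) is the only restriction on $G$ and $\phi$. Condition (C3) covers current status data and separated mixed-case interval censoring. Condition (C4) permits any learner, including a network. If the assignment probabilities are known and at least $M^{-1}$, it holds with $\hat\lambda_z=\lambda_z$ and $\hat\mu_z=0$, whatever the dimension of $W$.

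**Theorem 1.** *Any two models satisfying (C1) and (C2) obey $|\gamma-\tilde\gamma|\le4M\|\mathbf F-\tilde{\mathbf F}\|_\infty$.*

**Theorem 2.** *Suppose that (C1)–(C4) hold. For every $\epsilon>0$ there is an estimator, depending on $s$, $M$, $\epsilon$ and the auxiliary fits, such that*

$$\hat\gamma-\gamma=O_p(n^{-a(s)+\epsilon})$$

*uniformly over these models. If $s>3/2$, there is an estimator whose error is uniformly $O_p(n^{-1/2})$.*

**Theorem 3.** *Fix any law of $(X,W)$ and any visit law satisfying (C3). Let $\mathcal P_s$ be the set of models with $\phi=0$ that satisfy (C1) and (C2). For every $\epsilon>0$,*

$$\liminf_{n\to\infty}\ \inf_{\hat\gamma}\ \sup_{P\in\mathcal P_s}P\{|\hat\gamma-\gamma|>n^{-a(s)-\epsilon}\}\ge\tfrac14.$$

*The same bound holds with threshold $cn^{-1/2}$ for some $c>0$.*

Theorems 2 and 3 give the table in Section 1. If $T$ is observed exactly and the assignment probabilities are known and bounded below, weighted empirical distribution functions estimate $\mathbf F$ uniformly at rate $n^{-1/2}$. Theorem 1 then gives that rate for $\gamma$ even at $s=1$. Both slow regimes are thus caused by interval censoring. The proofs are in Section S.2.

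## 4 Discussion and Concluding Remarks

In a randomized comparison of three groups satisfying (C1)–(C3), the effect ratio can be estimated without specifying $G$ or learning $\phi$. The smoothness of the averaged link determines the exponent. At $s=1$ the exponent is $1/3$, the same as for estimating an entire Lipschitz distribution function.

The results have limits. For $s\le3/2$ the rate is determined only up to factors $n^{o(1)}$, so exact root-$n$ estimability at $s=3/2$ is left open. The lower bound is a worst-case statement proved at $\phi=0$, and an informative continuous covariate may make a particular problem easier. The estimator uses $s$ and $M$ and splits the sample many times. It is meant to establish the rate, and we make no claim about its numerical performance. Smoother baselines, factorial constraints on more than three groups and covariate-dependent visits need further work.

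# Supplementary Materials

## Section S.1: Estimation Procedure

Let $S_h$ denote convolution at bandwidth $h$ with a fixed smooth symmetric probability density on $[-1,1]$. Here and in the upper-bound proofs, *periodic* means of period 4, and norms of periodic functions are taken over one period. A *lift* is the identity plus a periodic function. All constants are uniform over the model class.

**Step 1: Raw curves.** From a subsample, let $Y(t)\in\mathbb R^3$ be the vector (5) of the subject whose selected visit is nearest to $t$. Disjoint subsamples give independent copies of $Y$.

**Step 2: Localization.** Let $\epsilon_0>0$ be small, depending only on $M$. The admissible curves $\mathbf F$ are uniformly Lipschitz, so they have a finite $\epsilon_0$-net of admissible curves in the supremum norm. By Lemma 1 below, a smoothed raw curve is uniformly consistent. Use a reserved subsample to select a member $\mathbf F^\circ$ of the net that is within $3\epsilon_0$ of $\mathbf F$ with probability tending to one. We condition on this selection.

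Let $(F^\circ,H^\circ,\beta^\circ)$ be its parameters. We may assume $\gamma^\circ\le1/2$, since replacing $F_z(t)$ by $1-F_{2-z}(1-t)$ replaces $\gamma$ by $1-\gamma$. Put $\delta=1/(2M)$ and shift $H^\circ$ so that its range contains $[-\delta,1+\delta]$. Extend $(F^\circ)^{-1}$ to $\mathbb R$ with slope one, and mollify it at scale $\epsilon_0$ to obtain a known smooth function $Q$. Then

$$y_z:=Q\circ F_z=\psi(H+\beta_z)=H^\circ+\beta^\circ_z+O(\epsilon_0),\qquad\psi:=Q\circ F.$$

The slopes of $y_z$ lie in $[M^{-3},M^3]$. The maps $g_z=y_z\circ y_0^{-1}$ are $C^s$ on $[-3\delta/4,1+3\delta/4]$ and are within $O(\epsilon_0)$ of translation by $\beta_z^\circ$.

**Step 3: The circle map.** Let $\chi$ rise smoothly from 0 to 1 on $[1-\delta/2,1-\delta/4]$, and set

$$\Theta(y)=y+\chi(y)\{g_2^{-1}(y)+1-y\},\qquad y\le2+\delta/2.$$

The term in braces is $O(\epsilon_0)$, so $\Theta'$ is bounded below. For $y\in[-\delta/8,3/4]$ we have $\Theta(y)=y$ and $\Theta(g_2(y))=y+1$. Hence $\Upsilon=\Theta\circ\psi$ commutes with unit translation on the interval that it maps onto $[-\delta/8,7/4]$. It extends to a $C^s$ diffeomorphism of $\mathbb R$ as in (3), and

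$$g=\Theta\circ g_1\circ\Theta^{-1}\quad\text{on }[-\delta/8,1+\delta/8].\tag{S1}$$

We turn the three factors into lifts, as follows.

- Multiply $g_1-\mathrm{id}-\gamma^\circ$ by a smooth cutoff that equals one on $[-\delta/4,1+\delta/4]$ and is supported in $[-\delta/2,1+\delta/2]$.
- Multiply $\Theta^{\pm1}-\mathrm{id}$ by a smooth cutoff that equals one on $[1-\delta/2,7/4]$ and is supported in $[1-5\delta/8,2]$.

Call the resulting functions *displacements*. Periodize them and add back the translations. Since the displacements are $O(\epsilon_0)$, the three lifts have derivatives bounded below, and their composition $\tilde g$ equals $g$ on the interval in (S1). Let $\vartheta$ be smooth and supported in that interval, with $\sum_j\vartheta(\cdot+j)=1$. Then

$$g-\mathrm{id}=\sum_{j\in\mathbb Z}\{\vartheta\cdot(\tilde g-\mathrm{id})\}(\cdot+j).\tag{S2}$$

Put $y_*=y_2+\chi(y_2)(y_0+1-y_2)=\Theta\circ y_2$. On the supports of the cutoffs, the factors are $y_1\circ y_0^{-1}$, $y_*\circ y_2^{-1}$ and $y_2\circ y_*^{-1}$. Thus each displacement $f$, before periodization, satisfies

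$$f\{A(\mathbf F)\}=B(\mathbf F)\tag{S3}$$

for known smooth functions $A,B$ on $\mathbb R^3$. The slope of $A(\mathbf F)$ is bounded below, and $B$ vanishes near $\mathbf F(0)$ and $\mathbf F(1)$.

**Step 4: Initial estimates.** For a map $\Phi$ and independent copies $u_0,\ldots,u_k$ of a random argument, define

$$\mathcal T_k\Phi=\sum_{j=0}^k\frac1{j!}D^j\Phi(u_0)[u_1-u_0,\ldots,u_j-u_0].\tag{S4}$$

For a trigonometric polynomial $v$ of degree at most $K$, let

$$\Phi_v(u)=\int_b^{1-b}v\{A(u)\}\,B(u)\,\{A(u)\}'\,dt.$$

Apply (S4) to copies of $S_bY$. The result is linear in $v$, so it defines a trigonometric polynomial $\hat f_{K,b}$ of degree at most $K$ through $\int v\hat f_{K,b}=\mathcal T_k\Phi_v$. Lemma 4 combines these polynomials across frequency bands.

**Step 5: Composition.** To estimate $f_L\circ\cdots\circ f_1$, smooth independent copies of the estimates of $(f_1,\ldots,f_L)$ and apply (S4) to the composition map. Lemma 5 specifies the bandwidth and the order. Do this once with $L=3$, and use (S2) to estimate $g$.

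**Step 6: Amplification.** Repeat Step 5 with $L$ equal factors to estimate $g^L,g^{L^2},\ldots$. From the final estimate $\hat g_m$ of $g^m$, return

$$\hat\gamma=\frac1{4m}\int_0^4\{\hat g_m(x)-x\}\,dx.$$

The constant $L$ and the stopping point are chosen in the proof of Theorem 2.

## Section S.2: Proofs of Theorems 1–3

Write $|Z|_p=(E|Z|^p)^{1/p}$, where $p\ge2$ is a large fixed number. In Lemmas 1, 3 and 4, $n$ is the size of one subsample; (C4) remains true for this smaller $n$. We use the elementary inequality

$$\|e\|_\infty^p\le C_p\big(h^{-1}\|e\|_p^p+h^{p-1}\|e'\|_p^p\big),\tag{S5}$$

valid on intervals of length at least $h$.

**Lemma 1.** *Under (C1)–(C4),*

$$\|EY-\mathbf F\|_\infty\lesssim n^{-a(s)},\qquad\Big|\int v\cdot(Y-EY)\Big|_p\lesssim n^{-1/2}\|v\|_2.$$

*For $n^{-1}\le b\le1/4$, the function $\xi=S_b(Y-EY)$ on $[b,1-b]$ satisfies*

$$\big|\,\|\xi\|_\infty+b\|\xi'\|_\infty\big|_p\lesssim n^{1/p}(nb)^{-1/2}.$$

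**Proof.** The outcomes (5) are bounded, and

$$E(Y_z\mid U=t)-F_z(t)=E\{(\hat\mu_z-\mu_z)(t,W)\,(1-\lambda_z/\hat\lambda_z)(W)\}=O(n^{-a(s)}).$$

The density of $U$ is at least $M^{-2}$. Hence the length $\ell(t)$ of the nearest-neighbor cell containing $t$ satisfies $|\ell(t)|_p\lesssim1/n$. This gives the first bound.

Let $Z=\int v\cdot Y$, and let $D_i$ be the change in $Z$ on deleting subject $i$. If $J_i$ is that subject's cell, then $|D_i|\lesssim\int_{J_i}|v|$, so $\sum_iD_i^2\lesssim\int|v|^2\ell$. For the natural filtration, the martingale differences of $Z$ are, up to sign, $E(D_i\mid\mathcal F_i)-E(D_i\mid\mathcal F_{i-1})$.

Burkholder's inequality bounds $|Z-EZ|_p$ by a constant times the $L^p(\ell_2)$ norm of these differences. Stein's inequality says that taking conditional expectations along a filtration is bounded on $L^p(\ell_2)$ (Burkholder, 1973; Stein, 1970). Therefore $|Z-EZ|_p^2\lesssim|\sum_iD_i^2|_{p/2}\lesssim\|v\|_2^2/n$.

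For the last claim, take $v$ to be the kernel or one of its first two derivatives, and use (S5). ∎

**Lemma 2.** *Let $u_0,\ldots,u_k$ be i.i.d. elements of a normed space, with mean $\bar u$ and $\big|\,\|u_i-\bar u\|\,\big|_p\le\varrho$. Suppose that a real functional $\Phi$ satisfies*

$$|D^{k+1}\Phi(u)[e_1,\ldots,e_{k+1}]|\le R,\qquad\big|D^j\Phi(u)[u_1-\bar u,e_2,\ldots,e_j]\big|_p\le V_j\quad(1\le j\le k)$$

*for all fixed $u,e_i$ with $\|u-\bar u\|\le\varrho$ and $\|e_i\|\le\varrho$. Let $T$ be (S4), with $u_0$ replaced by $\bar u$ when $\|u_0-\bar u\|>\varrho$. Then*

$$|ET-\Phi(\bar u)|\le R,\qquad|T-ET|_p\le2R+\sum_{j=1}^k2^{j-1}V_j.$$

**Proof.** Given $u_0$, the mean of $T$ is the Taylor polynomial for $\Phi(\bar u)$ about the modified $u_0$. It is therefore within $R$ of $\Phi(\bar u)$.

Subtract from the $j$th term its conditional mean, and telescope over its $j$ arguments. Each summand has one argument $u_i-\bar u$. Given $u_0$, the other arguments are independent of it and of each other, and their norms are at most $2\varrho$ in $L^p$. By symmetry and multilinearity, each summand has $L^p$ norm at most $2^{j-1}V_j/j!$. ∎

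The replacement of $u_0$ is used only in the analysis. Below, a statistic has a property *up to probability $\alpha$* if a modification of this kind has the property and differs from the statistic with probability at most $\alpha$. The modification depends only on the same copies and on the true law, so it preserves independence.

**Lemma 3.** *Let $s>1$, $\epsilon>0$ and $\zeta=n^\epsilon(nb)^{-1/2}$. Suppose that $n^{-a(s)}\lesssim b^s$, $b\le\min(K^{-1},n^{-\epsilon})$ and $K\zeta\le n^{-\epsilon}$. Let $f$ be a displacement as in (S3). For sufficiently large fixed $k$ and $p$, up to probability $n^{-2}$, every trigonometric polynomial $v$ of degree at most $K$ satisfies*

$$\Big|\int v(E\hat f_{K,b}-f)\Big|\lesssim b^s\|v\|_1,\qquad\Big|\int v(\hat f_{K,b}-E\hat f_{K,b})\Big|_p\lesssim n^{-1/2}(1+\zeta/b)\|v\|_2.$$

**Proof.** Put $\bar u=S_bEY$ and $\Gamma(x)=(F(x+\beta_z))_z$, so that $\mathbf F=\Gamma\circ H$. Expand $\Gamma$ about $S_bH(t)$. The linear term averages to zero, and so

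$$\bar u=\Gamma(S_bH)+O(b^s).$$

The Lipschitz function $B-f\circ A$ vanishes on $\Gamma$. Hence $B(\bar u)=f\{A(\bar u)\}+O(b^s)$. Also, $\{A(\bar u)\}'=S_b[\{A(\mathbf F)\}']+O(b^{s-1})$ is positive. A change of variables gives

$$\Phi_v(\bar u)=\int vf+O(b^s\|v\|_1).\tag{S6}$$

Apply Lemma 2 with $\|e\|=\|e\|_\infty+b\|e'\|_\infty$ and $\varrho=\zeta$. By Lemma 1, the modification has probability $O(n^{1-\epsilon p})$. For $\|u-\bar u\|\le\zeta$, integration by parts cancels the derivative of $v$ and gives

$$D\Phi_v(u)e=\int v\{A(u)\}\big[(\nabla B\cdot e)(\nabla A\cdot u')-(\nabla A\cdot e)(\nabla B\cdot u')\big]dt.\tag{S7}$$

Here $|u'|\lesssim1+\zeta/b$ and $|A(u)-A(\mathbf F)|\le C/K$. Define

$$v^*(x)=\max_{\nu\le k}\ \sup_{|x'-x|\le C/K}K^{-\nu}|v^{(\nu)}(x')|.$$

Bernstein's inequality and (S5) on intervals of length $2C/K$ give $\|v^*\|_2\lesssim\|v\|_2$.

Differentiate (S7) in further directions $e_2,\ldots,e_j$ of norm at most $\zeta$. A derivative of the coefficient of $u'$ costs a factor $O(K\zeta)$. At most one derivative falls on $u'$, and it replaces $u'$ by a term of size $\zeta/b$. Thus $D^j\Phi_v(u)[e,e_2,\ldots,e_j]=\int e\cdot r_j$, where

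$$|r_j|\lesssim(1+\zeta/b)(K\zeta)^{(j-2)_+}\,v^*\{A(\mathbf F)\}.$$

Lemma 1, applied to $S_br_j$, gives $V_j\lesssim n^{-1/2}(1+\zeta/b)\|v\|_2$. For large $k$ we also get $R\le n^{-2}\|v\|_2\lesssim n^{-2}K^{1/2}\|v\|_1$. Lemma 2 and (S6) complete the proof. ∎

For the next two lemmas let $1<s\le3/2$, $\kappa=s-1$, $0<\sigma<\kappa$ and $q=1/(1-2\sigma)$. Define

$$\|e\|_-=\sup_{|J|\le1}|J|^{\sigma-1}\Big|\int_Je\Big|,$$

where $J$ ranges over intervals. Then $\|e\|_-\le\|e\|_\infty$ and $\|S_he\|_-\le\|e\|_-$. We need three further properties.

- **(W1)** $\|(S_he)^{(\nu)}\|_\infty\lesssim h^{-\sigma-\nu}\|e\|_-$. This follows by integrating by parts against the kernel.
- **(W2)** If $f'$ is $\kappa$-Hölder, then $\|S_hf-f\|_-\lesssim h^{s+\sigma}$. For $|J|\le h$, use $\|S_hf-f\|_\infty\lesssim h^s$. For $|J|>h$, a second-order expansion of a primitive of $f$ gives $|\int_J(S_hf-f)|\lesssim h^2|J|^\kappa$, and $\sigma+\kappa<1$.
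- **(W3)** If $w$ and $\tau'$ are bounded and $\kappa$-Hölder, and $\tau'$ is bounded below, then $\|w\cdot(e\circ\tau)\|_-\lesssim\|e\|_-$. After a change of variables, this is the inequality of Young (1936): if $\tilde w$ has $\kappa$-Hölder constant $[\tilde w]_\kappa$ and $x\in J$, then $|\int_J\{\tilde w-\tilde w(x)\}e|\lesssim[\tilde w]_\kappa\|e\|_-|J|^{1-\sigma+\kappa}$. It applies because $\kappa>\sigma$.

For periodic functions or lifts, call $\hat f$ an **$\eta$-estimate** of $f$ if

$$\|E\hat f-f\|_-\le\eta,\qquad\Big|\int v(\hat f-E\hat f)\Big|_p\le\eta\|v\|_q\quad\text{for all periodic }v.$$

By (W3), the linear operation (S2) multiplies $\eta$ by at most a constant.

**Lemma 4.** *Let $0<a<a(s)$, and take $\sigma$ so close to $\kappa$ that $a\{3+2(\kappa-\sigma)\}<s+\sigma$. A bounded number of raw curves yields an $O(n^{-a}\log n)$-estimate of each displacement, up to probability $O(n^{-2}\log n)$.*

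**Proof.** Write $\eta=n^{-a}=h^{s+\sigma}$. Let $\Pi_K$, $K=1,2,4,\ldots$, be a smooth dyadic decomposition of frequencies, with $\Pi_K$ supported on $K/4\le|j|\le K$ for $K>1$. Set

$$\hat f=\sum_{K\le1/h}\Pi_K\hat f_{K,b_K},\qquad b_K=(\eta K^\sigma)^{1/s}.$$

We have $b_K^s\ge\eta$, $b_K\le h\le1/K$ and $K^2/b_K\le h^{-3}$. The choice of $\sigma$ makes $nh^{3+2(\kappa-\sigma)}$, and hence $nh^3$, a positive power of $n$. Lemma 3 therefore applies with a small $\epsilon$.

The bias in block $K$ is $O(b_K^s)$ in the supremum norm. For $K>1$ it has a primitive of size $O(b_K^s/K)$. Its weak norm is thus $O(b_K^sK^{-\sigma})=O(\eta)$. In the same way, the omitted blocks of $f$ contribute $O(\sum_{K>1/h}K^{-s-\sigma})=O(\eta)$.

Bernstein's inequality gives $\|\Pi_Kv\|_2\lesssim K^{(1/2-2\sigma)_+}\|v\|_q$. The fluctuation in block $K$ is therefore at most a constant times $n^\epsilon N_K\|v\|_q$, where

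$$N_K=\big(n^{-1/2}+n^{-1}b_K^{-3/2}\big)K^{(1/2-2\sigma)_+}.$$

This is a sum of two powers of $K$, so it suffices to check the endpoints.

- At $K=1$, $N_K=n^{-1/2}+n^{-1}\eta^{-3/(2s)}$. This is polynomially smaller than $\eta$, because $a<1/2$ and $a<2s/(2s+3)$.
- At $K=1/h$, $N_K\le2n^{-1/2}h^{-(1/2-2\sigma)_+}$. If $\sigma\ge1/4$, use $a<1/2$. Otherwise $N_K/\eta\le2\{nh^{3+2(\kappa-\sigma)}\}^{-1/2}$.

Take $\epsilon$ small and sum over the $O(\log n)$ blocks. ∎

**Lemma 5.** *Let $f_1,\ldots,f_L$ be lifts such that every composition $f_j\circ\cdots\circ f_i$, $i\le j$, has derivative in $[C_0^{-1},C_0]$ with $\kappa$-Hölder constant at most $C_0$. Let $\hat f_j$ be an $\eta$-estimate of $f_j$, with arbitrary dependence among the $\hat f_j$. Put*

$$h=\eta^{1/(s+\sigma)},\qquad\varrho=h^{(\kappa-\sigma)/3},\qquad k=\lceil3/(\kappa-\sigma)\rceil,$$

*and let $p>k$. Apply (S4) to $\Psi(u)=u_L\circ\cdots\circ u_1$, using $k+1$ independent copies of $(S_h\hat f_j)_j$. If $\eta$ is below a threshold depending on $L$ and $p$, the result is a $C_1L\eta$-estimate of $f_L\circ\cdots\circ f_1$, up to probability $\varrho^p$. The constant $C_1\ge1$ does not depend on $L$ or $p$.*

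**Proof.** Constants marked with $L$ may depend on $L$ and $p$. The others do not.

*Composition of the means.* Put $\bar u_j=S_hE\hat f_j$ and $e_j=\bar u_j-f_j$. By (W1) and (W2),

$$\|e_j\|_-\lesssim\eta,\quad\|e_j\|_\infty\lesssim h^s,\quad\|e_j'\|_\infty\lesssim h^\kappa,\quad\|\bar u_j^{(\nu)}\|_\infty\lesssim h^{1-\nu}\quad(\nu\ge1).$$

Let $\tau_j=f_{j-1}\circ\cdots\circ f_1$ and $d_j=\bar u_{j-1}\circ\cdots\circ\bar u_1-\tau_j$, with $d_1=0$. Then

$$d_{j+1}=f_j'(\tau_j)d_j+e_j(\tau_j)+O(|d_j|^s+h^\kappa|d_j|).$$

Induction gives $d_j=O_L(h^s)$. Since $s^2\ge s+\kappa$,

$$\Psi(\bar u)-\Psi(f)=\sum_{j=1}^Lw_j\cdot(e_j\circ\tau_j)+O_L(h^{s+\kappa}),\qquad w_j=(f_L\circ\cdots\circ f_{j+1})'\circ\tau_{j+1}.$$

By (W3), each summand has weak norm $O(\eta)$. The remainder is $O_L(h^{\kappa-\sigma}\eta)$. Hence, for small $\eta$,

$$\|\Psi(\bar u)-\Psi(f)\|_-\lesssim L\eta.\tag{S8}$$

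*Size of the noise.* Use the norm $\|e\|=\max_j\max_{0\le\nu\le k+1}h^{\nu-1}\|e_j^{(\nu)}\|_\infty$, and put $\xi_j=S_h\hat f_j-\bar u_j$. Testing against derivatives of the kernel gives

$$|\xi_j^{(\nu)}(x)|_p\lesssim\eta h^{-\nu-2\sigma}=h^{1-\nu+\kappa-\sigma}.$$

By (S5), $\big|\,\|\xi\|\,\big|_p\le C_Lh^{\kappa-\sigma-1/p}\le\varrho^2$. The modification in Lemma 2 thus has probability at most $\varrho^p$.

*Derivatives of the composition.* Let $\|u-\bar u\|\le\varrho$, and now let $\tau_l=u_{l-1}\circ\cdots\circ u_1$. For small $\eta$, all partial compositions of $u$ have derivatives in $[(2C_0)^{-1},2C_0]$. By the chain rule and induction on $j$, $D^j\Psi(u)[e_1,\ldots,e_j]$ is a sum of $O_L(1)$ terms

$$P\cdot\prod_{i=1}^je_{i,l_i}^{(\nu_i)}\circ\tau_{l_i}.\tag{S9}$$

Here $P$ is a product of factors $u_l^{(c)}\circ\tau_l$ with $c\ge1$, and $\sum(c-1)+\sum_i\nu_i=j-1$. Indeed, each new differentiation raises this total by one. It follows that $|P|\le C_Lh^{1-j+\sum\nu_i}$.

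Apply Lemma 2 to $\int v\{\Psi(u)-\mathrm{id}\}$. By (S9), we may take $R=C_Lh\varrho^{k+1}\|v\|_1\le\eta\|v\|_1$, since $\varrho^k\le h$ and $s+\sigma<2$.

To bound $V_j$, take $e_1=\xi$ and change variables by $\tau_{l_1}$. A term (S9), integrated against $v$, becomes $\int\tilde v\,\xi_{l_1}^{(\nu_1)}$ with $\|\tilde v\|_q\le C_Lh^{\nu_1}\varrho^{j-1}\|v\|_q$. Moving the derivatives and the smoothing onto $\tilde v$ costs $O(h^{-\nu_1})$. Thus $V_j\le C_L\varrho^{j-1}\eta\|v\|_q$.

When $j=1$ there are exactly $L$ terms, and their coefficients are derivatives of partial compositions. This gives the sharper bound $V_1\lesssim L\eta\|v\|_q$. For small $\eta$ it dominates the terms with $j\ge2$. Lemma 2 and (S8) complete the proof. ∎

**Lemma 6.** *Fix $\epsilon>0$ and the law of the covariates and visits. Consider models with $\phi=0$ that satisfy (C1)–(C3) and $1/8\le F_z\le7/8$. From observations of $F_0,F_1,F_2$ in independent Gaussian white noises of level $n^{-(1+\epsilon)/2}$, one can simulate the interval-censored sample with total variation error $o(1)$, uniformly over these models.*

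**Proof.** Draw the covariates and visits, and divide $[0,1]$ into $n$ equal bins. With probability tending to one, no bin contains more than $\lceil\log n\rceil$ visits. Divide each bin into that many equal slots, and give each visit its own slot.

Let $V_{ij}$ be the average, over the slot of $U_{ij}$, of the observation for group $X_i$. These variables are independent and Gaussian, with means $F_{X_i}(U_{ij})+O(1/n)$ and variance $O(n^{-\epsilon}\log n)$. By separation of the visits, $0<V_{i1}<V_{i2}<\cdots<1$ except with probability smaller than every power of $n$.

Draw the censoring interval of subject $i$ with probabilities equal to the successive gaps in this sequence. On the exceptional event, choose the first interval. The resulting probabilities differ from the true ones by $O(1/n)$, and the true ones are bounded below. The Kullback–Leibler divergence is therefore $O(n^{-2})$ per subject and $O(1/n)$ in total. ∎

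**Proof of Theorem 1.** Let $\chi$ rise smoothly and monotonically from 0 to 1 inside $(H(0),H(1)-1)$. Put $m_1=\chi-\chi(\cdot-1)$ and $m_2=\chi-\chi(\cdot-\gamma)$. These functions are nonnegative, are supported in $[H(0),H(1)]$, and have integrals 1 and $\gamma$. For every continuous $\varphi$,

$$\int\{\varphi(u+\gamma)-\varphi(u)\}m_1(u)\,du=\int\{\varphi(u+1)-\varphi(u)\}m_2(u)\,du,\tag{S10}$$

because both sides equal $\int\varphi(u)\{\chi(u-\gamma)+\chi(u-1)-\chi(u)-\chi(u-1-\gamma)\}\,du$.

Extend $\tilde F^{-1}$ to an $M$-Lipschitz function and take $\varphi=\tilde F^{-1}\circ F$. At $u=H(t)$, the difference $\varphi(u+\beta_z)-\varphi(u)$ is within $2M\|\mathbf F-\tilde{\mathbf F}\|_\infty$ of $\tilde\beta_z$. Substitution in (S10) proves the theorem. ∎

**Proof of Theorem 2.** *The case $s=1$.* Take $b=n^{-1/3}$ and continue $S_bY$ as a constant near the endpoints. By Lemma 1, its uniform error is $O_p(n^{-1/3+\epsilon})$. Choose admissible curves that are within $1/n$ of the minimum uniform distance from it, and apply Theorem 1.

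*The case $1<s\le3/2$.* Fix $a<a(s)$, choose $\sigma$ as in Lemma 4, and let $\epsilon>0$ be small. Use subsamples of size $\lfloor n^{1-\epsilon}\rfloor$. Lemma 4, Lemma 5 with three factors, and (S2) give an $\eta_0$-estimate of $g$ with

$$\eta_0=Cn^{-a(1-\epsilon)}\log n.$$

By (3), all iterates of $g$ satisfy the hypothesis of Lemma 5 with one constant $C_0$. Choose $L$ with $\max(C_1,k+1)\le L^{\epsilon/2}$. After $l$ stages we have an $\eta_l$-estimate of $g^{L^l}$, where $\eta_l=(C_1L)^l\eta_0$. Stop at the first $l$ with $\eta_l>n^{-\epsilon}$.

For large $n$ we have $\eta_l\le1$, so $L^l\le n$. Hence $C_1^l$ and $(k+1)^l$ are at most $n^{\epsilon/2}$. The whole recursion uses $O(n^{\epsilon/2})$ subsamples, which are available.

Every stage has input accuracy at most $n^{-\epsilon}$. For sufficiently large $p$, each modification therefore has probability $O(1/n)$. There are $O(n^{\epsilon/2}\log n)$ of them, so with probability tending to one none occurs. Finally, (4) and the definition of an $\eta_l$-estimate give

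$$\hat\gamma-\gamma=O_p(L^{-l})=O_p(C_1^l\eta_0/\eta_l)=O_p(n^{2\epsilon}\eta_0).$$

Letting $a$ approach $a(s)$ and $\epsilon$ approach zero proves the claim.

*The case $s>3/2$.* Let $f_1,f_2$ be the displacements of $g_1,g_2$, both formed with the cutoff used for $g_1$. Apply Lemma 3 to subsamples of size proportional to $n$, with $K=\lfloor n^{1/(2s)}\rfloor$ and $b=1/K$. Its conditions hold for small $\epsilon$, and $\zeta/b\le1$.

Every Fourier coefficient of $\hat f_z-f_z$ then has mean square $O(1/n)$. For frequencies above $K$, this is because the coefficients of $f_z$ are $O(K^{-s})$. Fix $\nu\in(1/2,s-1)$. In the Sobolev norm $\|e\|_{-\nu}^2=\sum_j(1+|j|)^{-2\nu}|e_j|^2$, the errors are $O_p(n^{-1/2})$.

Among admissible models within $3\epsilon_0$ of $\mathbf F^\circ$, choose one that minimizes $\sum_z\|\tilde f_z-\hat f_z\|_{-\nu}$ up to $1/n$. Apply (S10) with $\varphi=\tilde\psi^{-1}\circ\psi$, where $\tilde\psi=Q\circ\tilde F$, and with $\chi$ rising on $\psi^{-1}[-\delta/8,\delta/8]$. On the supports of $m_1,m_2$, with $y=\psi(u)$,

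$$\varphi(u+\beta_z)-\varphi(u)-\tilde\beta_z=(f_z-\tilde f_z)(y)\int_0^1(\tilde\psi^{-1})'\{x g_z(y)+(1-x)\tilde g_z(y)\}\,dx.$$

Changing variables to $y$ gives $\tilde\gamma-\gamma=\sum_z\int w_z(f_z-\tilde f_z)$, where the $w_z$ are compactly supported and bounded in $C^{s-1}$. They are therefore bounded in the Sobolev space of order $\nu$. Thus $|\tilde\gamma-\gamma|\lesssim\sum_z\|f_z-\tilde f_z\|_{-\nu}=O_p(n^{-1/2})$. ∎

**Proof of Theorem 3.** We use links $F=\frac14+\frac18\psi$ on the relevant range, with $\psi(u+1)=\psi(u)+1$ and $\psi'$ close to one. Extend $F$ to a continuous strictly increasing distribution function and put $G(x)=-\log\{1-F(\log x)\}$. This gives a model (1) with $\phi=0$.

First take $\psi=\mathrm{id}$, $H(t)=2t$, and ratios $1/2$ and $1/2+3cn^{-1/2}$. All interval probabilities are bounded below, so the divergence between the two samples is $O(c^2)$. This proves the last assertion and the exponent $1/2$.

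For the other two exponents, Lemma 6 lets us work in white noise. We write $n$ again for the inverse squared noise level. Put $y_z=\psi(H+\beta_z)$, so that $y_2=y_0+1$, and write $y_1=y_0+c_*+w$ for a constant $c_*$ common to both hypotheses. It suffices to observe $y_0$ and $w$ in independent noises of level $n^{-1/2}$. The three original observations can be generated from these by forming linear combinations and adding independent Gaussian noise. Call the two observations $Z_0$ and $Z_w$.

Let $\xi_0,\ldots,\xi_m$ be independent $N(0,\varsigma^2)$ variables, with $\varsigma=1/(m\log n)$. Let $x(t)-2t$ be the linear interpolation of the values $\xi_j$ at the nodes $j/m$. With probability tending to one, $\max_j|\xi_j|\le1/(2m)$, and then $1\le x'\le3$. On this event the models below satisfy (C1) and (C2), and conditioning on it changes the mixtures by $o(1)$. In each construction we show that the two mixtures have total variation distance $o(1)$. The usual reduction from estimation to testing then applies. Throughout, $c_0$ is a small constant.

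*The exponent $2s/(2s+3)$.* Take $m\asymp n^{2/(2s+3)}$, an odd integer $N\asymp m\log^2n$, and $\alpha=c_0N^{-s}$. Under the alternative, let

$$\gamma=\tfrac12,\qquad\psi(u)=u+\alpha\cos(2\pi Nu),\qquad H=x+\frac{\sin(2\pi Nx)}{4\pi N}.$$

Then $y_1-y_0=\frac12-2\alpha\cos(2\pi NH)$. Put

$$\bar c=\int_0^1\cos\big(2\pi v+\tfrac12\sin2\pi v\big)dv=-\int_0^1\sin(2\pi v)\sin\big(\tfrac12\sin2\pi v\big)dv<0,$$

and $c_*=\frac12-2\alpha\bar c$. Under the null, take $\psi=\mathrm{id}$ and ratio $c_*$, and use the alternative's random function $y_0$ as $H$. Thus $Z_0$ has the same law under both hypotheses, and $w=0$ under the null.

A Gaussian variable of variance $\tau^2\ge1$, reduced modulo one, has density $1+O(e^{-2\pi^2\tau^2})$. Since $Nx(t)$ has variance of order $\log^2n$, under the alternative $Ew(t)$ is smaller than every power of $n$, uniformly in $t$.

For a bounded signal in white noise, the innovation form of Girsanov's theorem (Liptser and Shiryaev, 2001, Chapter 7), applied conditionally on $Z_0$, gives

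$$\mathrm{KL}(P_1\|P_0)=\frac n2\int_0^1E\big[E\{w(t)\mid Z_0,\,Z_w|_{[0,t]}\}^2\big]dt.$$

Fix $t$, and let $J$ index the two nodes of its cell. By Jensen's inequality we may condition instead on all the data and on $\xi_{J^c}$. The variable $w(t)$ is a function of $\xi_J$ bounded by $4\alpha$, and $\xi_J$ is independent of $\xi_{J^c}$. Pinsker's inequality therefore bounds the integrand by

$$2\{Ew(t)\}^2+C\alpha^2I(\xi_J;Z_0,Z_w\mid\xi_{J^c}).$$

Both signals are uniformly Lipschitz functions of $x$. Comparing with the observation law at $\xi_J=0$ bounds the mutual information by $Cn\varsigma^2/m$. Hence

$$\mathrm{KL}(P_1\|P_0)\lesssim n^2\alpha^2m^{-3}+o(1)=o(1).$$

The two ratios differ by $2\alpha|\bar c|\asymp n^{-2s/(2s+3)}\log^{-2s}n$.

*The exponent $(2s-1)/3$.* Take a multiple of eight $m\asymp n^{1/3}$, a multiple of four $N\asymp m\log^3n$, and $r=c_0N^{1-s}$. Define

$$d(v)=-\pi^{-1}\arg(1+re^{2\pi iv}).$$

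For $\omega=\pm1/4$, the map $v\mapsto v+\omega+d(v)$ describes the action on the unit circle of the Möbius map $z\mapsto e^{2\pi i\omega}(z+r)/(1+rz)$. This map has a fixed point of modulus $O(r)$. Moving that point to the origin conjugates the map to a rotation. Thus there are $\rho_\omega=\omega+O(r)$ and a 1-periodic function $\chi_\omega$, with $\|\chi_\omega\|_{C^2}=O(r)$, such that

$$d\{v+\chi_\omega(v)\}=\rho_\omega-\omega+\chi_\omega(v+\rho_\omega)-\chi_\omega(v).\tag{S11}$$

Invariance of the trace gives $\cos(\pi\rho_\omega)=\cos(\pi\omega)/\sqrt{1-r^2}$. Hence $\rho_\omega-\omega=\mp r^2/(2\pi)+O(r^4)$.

Under hypothesis $\omega$, take

$$\gamma_\omega=\frac14+\frac{\rho_\omega-\omega}N,\qquad\psi(u)=u+\frac{\vartheta(u)}N\chi_\omega(Nu+j\omega)\quad\text{for }\frac j4\le u\le\frac{j+1}4.$$

Here $\vartheta$ is a smooth cutoff of period $1/4$. It vanishes near multiples of $1/4$, equals one at distance at least $1/N$ from them, and has $\vartheta^{(\nu)}=O(N^\nu)$. Since $4\omega$ is an integer, $\psi(u+1)=\psi(u)+1$. The bounds $\psi'-1=O(r)$ and $\psi''=O(rN)$ give (C2). Put $H=\psi^{-1}\circ x$ and $c_*=1/4$, so that $y_0=x$ under both hypotheses. The ratios differ by an amount of order

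$$r^2/N\asymp n^{-(2s-1)/3}\log^{-3(2s-1)}n.$$

On the event $\max_j|\xi_j|\le1/(2m)$, apply (S11) with $v=NH(t)+j\omega$ to get

$$w(t)=N^{-1}d\{Nx(t)+j\omega\},\qquad j/8\le t\le(j+1)/8,\tag{S12}$$

except in a bounded number of cells next to the points $j/8$. Everywhere, $w=O(1/N)$. Replace $w$ by zero on all cells within $C/m$ of those points, and use (S12) elsewhere for all values of $\xi$. This costs $o(1)$ in total variation, because each cell has

$$n\int_{\text{cell}}w^2\lesssim\log^{-6}n.\tag{S13}$$

We now pass to a more informative experiment. Let $\mathcal L_w$ be the likelihood ratio, in one cell, of the observation of $w$ against pure noise. By (S13), $\mathcal L_w\ge1/2$ except with probability $O(e^{-c\log^6n})$. Up to an error of that order, the observation is an equal mixture of pure noise and the law with density proportional to $(2\mathcal L_w-1)_+$. We can therefore simulate $Z_w$ by tossing a fair coin for each cell and revealing $w$ exactly on the cells that show heads. The cells on which $w$ was set to zero are never revealed.

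With probability tending to one, every run of revealed cells has length at most $\log n$. Condition on such coins. Different runs involve disjoint sets of nodes, and each run lies in one interval $[j/8,(j+1)/8]$. If a run starts at node $i$, then $w$ on the run is determined by the differences $\xi_l-\xi_i$ and the phase

$$N\xi_i+j\omega\pmod 1,$$

through a rule that does not depend on $\omega$.

Given $Z_0$, the vector $\xi$ is Gaussian with precision matrix at most $(\varsigma^{-2}+n/m)I$. Condition further on the differences within all runs and on the nodes outside the runs. The first nodes of the runs remain jointly Gaussian, with precision at most

$$(1+\log n)(\varsigma^{-2}+n/m)I\le Cm^2\log^3n\;I.$$

After multiplication by $N$, their covariance is at least $c\log^3n\;I$. They are thus the sum of a vector of independent $N(0,c\log^3n)$ variables and an independent vector. By the wrapped Gaussian bound, the phases are conditionally independent and uniform, up to total variation $O(me^{-c'\log^3n})$, for either value of $\omega$.

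The law of the conditioning variables does not depend on $\omega$. The two mixtures therefore have total variation distance $o(1)$. Since $\epsilon$ in Lemma 6 is arbitrary, the theorem follows. ∎
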